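# The Exploration Schedule Learned by Inverse Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse policy evaluation (IPE) derives behavior from value estimates by adjusting a policy to reduce a squared temporal-difference (TD) error. When run alongside Q-learning, it has been observed to anneal its own exploration. We ask which schedule it learns, for a tabular softmax policy with any constant step size on a single trajectory. In a communicating MDP, IPE tries every action infinitely often and the values converge. If the MDP is deterministic, the policy approaches inverse-gap weighting with a square-root schedule, whose constant we compute. If the MDP is stochastic, the outcome at a state is governed by its *luck*, the mean TD error on arrival. Negative luck drives the policy to the best action at rate $1/n$, moderate luck prevents annealing, and large luck drives the policy to the *worst* action at rate $1/n$. IPE has sublinear regret for all noiseless rewards without ties exactly when the transitions are deterministic.

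## 1 Self-annealing Behavior

A value-based agent usually explores according to a schedule chosen by its designer. Chan, De Asis and Sutton (2020) proposed a way to avoid this choice: learn the policy that best explains the current values, and then either follow it or copy its entropy. In their experiments the resulting randomness decreased by itself.

Their convergence theorems concern an exact minimizer of the Bellman residual, combined with value iteration whose errors are given. The online algorithm differs in two ways. It takes one gradient step per transition on an upper bound of the residual, and its policy selects the data from which the values are learned. To our knowledge, this closed loop has not been analyzed. We ask: **what exploration schedule does it produce, and toward which policy does it anneal?**

Our contributions are: 1) a proof that IPE explores enough for Q-learning to converge, 2) the exact asymptotic schedule and regret in deterministic MDPs, 3) three regimes for stochastic MDPs, with exact rates in the two that anneal, and 4) a characterization of the transition kernels on which IPE always has sublinear regret.

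## 2 Reinforcement Learning

We consider a Markov decision process (MDP) with a finite state set $\mathcal S$, $K\ge2$ actions per state, transition kernel $P$ and discount $\gamma\in(0,1)$. Rewards are bounded, and $\mathbb E[R_{t+1}\mid S_t,A_t,S_{t+1}]=r(S_t,A_t)$. They are *noiseless* if $R_{t+1}=r(S_t,A_t)$. The MDP is *deterministic* if its rewards are noiseless and each $P(\cdot|s,a)$ is a point mass.

We make two assumptions throughout. The MDP is *communicating*: every state can be reached from every other under some policy. Each state also has a unique optimal action $a^*(s)$.

The optimal policy $\pi^*$ has transition matrix $P^*$ and values $V^*,Q^*$. Define the gaps and the regret by
$$\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad \bar\Delta(s)=\max_a\Delta(s,a),\qquad \mathrm{Reg}_T=\sum_{t<T}\Delta(S_t,A_t).$$
The counts $N_t(s)$ and $N_t(s,a)$ record visits before time $t$, and $\mathcal F_t$ is the history up to $R_t,S_t$. We write $x_t\sim y_t$ if $x_t/y_t\to1$.

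## 3 Q-learning and Its Behavior Policies

On the $k$th visit to $(S_t,A_t)$, Q-learning sets
$$Q_{t+1}(S_t,A_t)=(1-\beta_k)Q_t(S_t,A_t)+\beta_k\big(R_{t+1}+\gamma\max_aQ_t(S_{t+1},a)\big).$$
We take $\beta_k=\beta k^{-\omega}$ with $\beta\in(0,1]$ and $\omega\in(1/2,1)$. In deterministic MDPs we allow every $\omega\in[0,1)$, which includes constant step sizes.

One would like behavior that explores forever and is greedy in the limit. Prescribed schedules can achieve this (Singh et al., 2000), and regret bounds for Q-learning under such schedules are now known (Singh et al., 2026). Another prescribed rule is *inverse-gap weighting* (Abe and Long, 1999; Foster and Rakhlin, 2020). It gives a non-greedy action with estimated gap $\hat\Delta$ the probability $1/(K+\lambda\hat\Delta)$, where $\lambda$ typically grows as the square root of the horizon.

The closest results on learned randomness concern softmax policy gradient. With exact gradients it converges at rate $\Theta(1/t)$ (Mei et al., 2020), for any constant step size (Liu et al., 2024). With sampled gradients it converges almost surely for any constant step size in bandits (Mei et al., 2024) and in finite-horizon MDPs (Robertson et al., 2025). These updates point uphill in expectation. The IPE update does not, because it multiplies a policy gradient by a TD error whose mean can have either sign.

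We borrow two ideas. Mei et al. (2024) obtain exploration from the fact that logits of rarely chosen actions move slowly. Lattimore (2026) and Varre et al. (2026) study continuous-time softmax dynamics through the variables $e^{-\theta}$. It is also classical that minimizing a sampled squared TD error over *values* is biased under random transitions (Baird, 1995; Sutton and Barto, 2018, Section 11.5). We determine what the corresponding bias does to a *policy* that collects its own data.

## 4 Online Inverse Policy Evaluation

Proofs are given in the appendix.

Let $\pi_t(a|s)\propto e^{\theta_t(s,a)}$. The initial $\theta_0$ and $Q_0$ and the constant step size $\alpha>0$ are arbitrary. After each Q-learning step, the algorithm of Chan et al. performs
$$\begin{aligned}
\delta_t&=R_{t+1}+\gamma\sum_a\pi_t(a|S_{t+1})Q_{t+1}(S_{t+1},a)-Q_{t+1}(S_t,A_t),\\
\theta_{t+1}&=\theta_t-2\alpha\gamma\,\delta_t\sum_a\nabla_\theta\pi_t(a|S_{t+1})\,Q_{t+1}(S_{t+1},a).
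\end{aligned}\tag{1}$$
They give two behavior rules:

- **IPE** draws $A_t$ from $\pi_t(\cdot|S_t)$.
- **$\epsilon$-IPE** acts $\epsilon$-greedily on $Q_t$, breaking ties by a fixed rule. It uses the $\epsilon_t(s)\in[0,1]$ at which the entropy equals that of $\pi_t(\cdot|s)$.

Our statements apply to both rules unless one is named.

### 4.1 Does IPE explore?

**Theorem 1.** *Almost surely, every state-action pair is visited infinitely often and $Q_t\to Q^*$.*

No exploration bonus is needed, and the step size may be large. The failures described below therefore occur even though the values become correct.

## 5 IPE for Control

### 5.1 Which schedule is learned in a deterministic MDP?

**Theorem 2 (Square-root schedule).** *In a deterministic MDP, almost surely, for every $s$ and $a\ne a^*(s)$,*
$$\pi_t(a|s)\sim\frac{1}{2\gamma\,\Delta(s,a)\sqrt{\alpha K(K-1)\,N_t(s)}}.\tag{2}$$

This is asymptotically inverse-gap weighting with $\lambda=2\gamma\sqrt{\alpha K(K-1)N_t(s)}$, although update (1) contains neither an inverse gap nor a visit count. The schedule does not depend on the initialization or on the Q-learning step sizes.

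**Corollary 1.** *Suppose also that $\pi^*$ has a single cycle, of length $J$. Let $h(s)$ be the least number of suboptimal actions on a path from that cycle to $s$. Under the IPE rule, almost surely,*
$$\mathrm{Reg}_T\sim\frac1\gamma\sqrt{\frac{(K-1)JT}{\alpha K}},\qquad N_T(s)=\Theta\big(T^{2^{-h(s)}}\big).$$

The leading term of the regret depends on the rewards only through $J$. The exploration is shallow, however: each further suboptimal action needed to reach a state takes a square root of its visit count.

### 5.2 What changes when transitions are random?

Define the *luck* of a transition by
$$L_t=\gamma^{-1}\big(R_{t+1}+\gamma V^*(S_{t+1})-Q^*(S_t,A_t)\big).$$
Given where the transition starts, $L_t$ has mean zero. But (1) changes the policy where the transition *ends*. Let $T_1<T_2<\cdots$ be the positive times at which $S_t=s$, let $T_0=0$, and set
$$\ell_n(s)=\mathbb E\big[L_{T_n-1}\mid\mathcal F_{T_{n-1}}\big].$$
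If arrivals at $s$ are lucky on average, acting badly at $s$ reduces the squared TD error.

**Theorem 3 (Three regimes).** *Suppose $s$ has a unique worst action $a^-$. Almost surely on the event that $\ell_n(s)$ converges, with limit $\ell$, the following hold.*

*(a) If $\ell<0$, the policy tends to the best action. For $a\ne a^*(s)$,*
$$\pi_t(a|s)\sim\frac1{2\alpha\gamma^2K\,|\ell|\,\Delta(s,a)\,N_t(s)}.$$

*(b) If $0<\ell<\bar\Delta(s)$ and $\ell$ is not one of the gaps at $s$, the entropy of $\pi_t(\cdot|s)$ does not tend to zero.*

*(c) If $\ell>\bar\Delta(s)$, the policy tends to the worst action. For $a\neq a^-$,*
$$\pi_t(a|s)\sim\frac1{2\alpha\gamma^2K\,\big(\ell-\bar\Delta(s)\big)\big(\bar\Delta(s)-\Delta(s,a)\big)\,N_t(s)}.$$

The limit can be computed in two useful cases. For $s$ in a recurrent class of $P^*$ with stationary law $\mu$, put
$$\ell^*(s)=\sum_x\frac{\mu(x)P^*(s|x)}{\mu(s)}\big(V^*(s)-(P^*V^*)(x)\big).\tag{3}$$

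**Proposition 1.** *If transitions do not depend on actions, then $\ell_n(s)=\ell^*(s)$ for all $s$ and $n\ge2$. In any MDP, almost surely on the event that the behavior policy converges to $\pi^*$, we have $\ell_n(s)\to\ell^*(s)$ at each recurrent state of $P^*$.*

With two actions we can also treat zero luck and strengthen part (b).

**Proposition 2.** *Let $K=2$, and let $u_n$ be the probability that $\pi_{T_n-1}(\cdot|s)$ gives the suboptimal action. Almost surely on the event $\ell_n(s)\to\ell$:*

*(a) if $\ell=0$, then $\frac1n\sum_{k\le n}u_k\to0$;*

*(b) if $0<\ell<\bar\Delta(s)$, then $\liminf\frac1n\sum_{k\le n}u_k(1-u_k)>0$.*

Deterministic transitions give $\ell_n\equiv0$. So with two actions, reward noise alone does not cause linear regret. Random transitions generally do, and the next theorem needs no assumption that luck converges.

**Theorem 4 (Linear regret).** *Suppose every recurrent class of $P^*$ contains a state $x$ such that $V^*$ is not constant on the support of $P^*(\cdot|x)$. Under the IPE rule, $\liminf_T\mathrm{Reg}_T/T>0$ almost surely.*

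**Corollary 2.** *Fix a communicating kernel $P$, and consider noiseless rewards with unique optimal actions. If $P$ is deterministic, the IPE rule has regret $\Theta(\sqrt T)$ almost surely for every such reward function. Otherwise it has regret $\Theta(T)$ almost surely for a nonempty open set of them.*

Reducing $\alpha$ does not remove the failure. Subtracting Q-learning's own TD error from $\delta_t$ does.

**Proposition 3.** *Replace $\delta_t$ in (1) by*
$$\gamma\Big(\sum_a\pi_t(a|S_{t+1})Q_{t+1}(S_{t+1},a)-\max_aQ_{t+1}(S_{t+1},a)\Big).$$
*Then Theorem 1 and formula (2) hold in every MDP of Section 2.*

## 6 IPE for Selecting $\epsilon$

**Proposition 4.** *If $\pi_t(\cdot|s)$ tends to a point mass, then*
$$\epsilon_t(s)\sim\frac K{K-1}\big(1-\max_a\pi_t(a|s)\big).$$

The learned $\epsilon$ therefore decays as $N_t(s)^{-1/2}$ in deterministic MDPs, and as $N_t(s)^{-1}$ in regimes (a) and (c) of Theorem 3. If $\ell^*(s)$ falls in regime (b) at some recurrent state, Proposition 1 shows that $\epsilon$-IPE almost surely fails to converge to $\pi^*$.

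Chan et al. suggested that the entropy might indicate confidence in the values. In stochastic MDPs it can persist after the estimation error has vanished.

## 7 A Two-state Example

At each step, whatever the agent does, the next state is an accident state $s_1$ with probability $1/100$ and an ordinary state $s_0$ otherwise. The two actions pay $1$ and $0$ in $s_0$, and they pay $1-M$ and $-M$ in $s_1$. Both gaps equal $1$, and (3) gives
$$\ell^*(s_0)=M/100,\qquad \ell^*(s_1)=-99M/100.$$

**Question 1: Can an unavoidable cost prevent annealing?** Yes. For $0<M<100$, the ordinary state is moderately lucky. By Proposition 2, both rules have linear regret.

**Question 2: Can the two rules have opposite outcomes?** Yes. For $M>100$, Theorem 3(c) applies at $s_0$. The IPE rule then takes the wrong action on 99% of steps in the long run. The $\epsilon$-IPE rule uses only the entropy, which vanishes at both states, so it converges to $\pi^*$ with regret $\Theta(\log T)$.

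Chan et al. found $\epsilon$-IPE to be the more consistent rule in their deep learning experiments. This example gives one possible mechanism, though our results do not cover those experiments.

## 8 Discussion and Conclusion

Online IPE supplies its own exploration, and in deterministic MDPs it recovers a rule that bandit theory designed by hand. Under random transitions it also learns to cancel good luck by choosing worse actions. This is consistent with the theorems of Chan et al., because the effect comes from the upper bound that (1) descends.

Our results are asymptotic and tabular, and they give no guarantee that is uniform over MDPs. We leave open the case of tied optimal actions and the schedule on the boundaries between regimes when noise is present. In particular, for deterministic transitions with noisy rewards we prove only sublinear regret, and only for two actions.

## Broader Impact

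This work is theoretical. It shows that accurate values and a confident policy do not certify good behavior, which matters when either is used to monitor an agent.

## Appendix: Proofs

Constants may depend on the MDP, the algorithm's parameters and the sample path. We use two standard almost sure facts (Williams, 1991, Sections 12.13–12.15).

**(M)** If $w_k$ are bounded martingale differences and $f_k\ge0$ are bounded and predictable, then $\sum_{k<n}f_kw_k=o(\sum_{k<n}f_k)+O(1)$. In particular, a martingale with bounded increments is $o(n)$.

**(BC)** If the conditional probabilities of a sequence of adapted events have a divergent sum, then the number of events that have occurred is asymptotic to the partial sum.

### A.1 The recursion at one state

Fix a state $s$ that is visited infinitely often. Its logits change only on arrival. Let $\vartheta_n$ and $p_n$ be the logits and policy at $s$ just before the $n$th update. The action at time $T_n$ is then chosen using $p_{n+1}$. Put $c=2\alpha\gamma^2$ and
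$$d_n(a)=\max_bQ_{T_n}(s,b)-Q_{T_n}(s,a),\qquad g_n=\sum_ap_n(a)d_n(a),$$
$$\gamma\xi_n=R_{T_n}+\gamma\max_bQ_{T_n}(s,b)-Q_{T_n}(S_{T_n-1},A_{T_n-1}).$$
Then $\delta_{T_n-1}=\gamma(\xi_n-g_n)$, and (1) becomes
$$\vartheta_{n+1}(a)=\vartheta_n(a)+\eta_n\,p_n(a)\big(g_n-d_n(a)\big),\qquad \eta_n=c(g_n-\xi_n).\tag{4}$$

By induction, $\|Q_t\|_\infty\le\max\{\|Q_0\|_\infty,\ \sup|R|/(1-\gamma)\}$. Hence $\eta_n$ and $d_n$ are bounded, and $|\eta_n(g_n-d_n(a))|\le B$ for a constant $B$. One update changes each probability by a factor of at most $e^{2B}$.

Update (4) preserves the sum of the logits, so we may take that sum to be zero. Set $y_n(a)=e^{-\vartheta_n(a)}$ and $Z_n=\sum_ae^{\vartheta_n(a)}\ge1$. Then
$$\prod_ay_n(a)=1,\qquad p_n(a)=\frac1{Z_ny_n(a)},\qquad y_{n+1}(a)=y_n(a)\,e^{\eta_np_n(a)(d_n(a)-g_n)}.\tag{5}$$
If $Y_n=\max_ay_n(a)$, the product identity gives $Y_n\ge1$ and $Z_n\le KY_n^{K-1}$.

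**Lemma 1.** *We have $\sum_n\min_ap_n(a)=\infty$, $\sum_n1/Z_n=\infty$ and $\|\vartheta_n\|_\infty=O(\log n)$.*

*Proof.* For $x\in[0,1]$, convexity gives $e^{Bx}\le1+(e^B-1)x$. By (5),
$$Y_{n+1}\le Y_n+\frac{e^B-1}{Z_n}=Y_n\big(1+(e^B-1)\min_ap_n(a)\big).$$
If the first sum were finite, $Y_n$ would be bounded. Then $\min_ap_n(a)\ge1/(KY_n^K)$ would be bounded away from zero, a contradiction. The second sum dominates the first. Finally, $Y_n=O(n)$ and the logits sum to zero. ∎

### A.2 Proof of Theorem 1

Let $\underline p=\min_ap(a)$ for a distribution $p$. Then $p$ is a mixture of $(K\underline p)$-greedy distributions, taken over the choice of greedy action. Entropy is concave, and the entropy of an $\epsilon$-greedy distribution increases strictly with $\epsilon$. The matching $\epsilon$ is therefore at least $K\underline p$. Under either rule, each action has probability at least $\underline p$.

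By Lemma 1 and (BC), if $s$ is visited infinitely often, then so is every pair $(s,a)$ and every possible successor. The MDP is finite and communicating, so all pairs are visited infinitely often.

Discounted tabular Q-learning with bounded rewards converges almost surely when each pair's step sizes are adapted, lie in $[0,1]$, have an infinite sum and have a bounded sum of squares (Tsitsiklis, 1994). This covers $\omega>1/2$.

In a deterministic MDP, let $e=\limsup\|Q_t-Q^*\|_\infty$. Each update averages an entry's error with a number of magnitude at most $\gamma e+o(1)$. Since $\sum_k\beta_k=\infty$, we get $e\le\gamma e$, so $e=0$. ∎

From now on, write $*=a^*(s)$ and $\Delta_a=\Delta(s,a)$. By Theorem 1, $d_n(a)\to\Delta_a$, eventually $d_n(*)=0$, and $\xi_n=L_{T_n-1}+o(1)$. Consequently
$$\eta_n=c\big(g_n-\ell_n(s)\big)+w_n+o(1),\qquad w_n=c\big(\ell_n(s)-L_{T_n-1}\big).\tag{6}$$
For the filtration $(\mathcal F_{T_n})$, the $w_n$ are bounded martingale differences, and $p_n$ and $Z_n$ are predictable.

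### A.3 The inverse-gap lemmas

**Lemma 2.** *Let $m_n\ge0$ be bounded, and put $\tau_n=\sum_{k<n}m_k/Z_k$. Suppose that*

1. *$\tau_n\to\infty$;*
2. *$\sum_{k<n}\eta_k/Z_k\sim\tau_n$ and $\sum_{k<n}|\eta_k|/Z_k=O(\tau_n)$;*
3. *$y_n(*)$ is bounded and $\sum_k|\eta_k|g_k/Z_k<\infty$.*

*Then there is a sequence $\lambda_n\to\infty$ such that*
$$p_n(a)\sim\frac1{\Delta_a\lambda_n}\quad(a\ne*),\qquad \lambda_{n+1}-\lambda_n=(K+o(1))\,m_n.$$

*Proof.* Fix $a\neq*$. Expanding the exponential in (5) gives
$$y_{k+1}(a)-y_k(a)=\frac{\eta_k(d_k(a)-g_k)}{Z_k}+\varrho_k,\qquad 0\le\varrho_k\le C\,\frac{|\eta_k|\,p_k(a)}{Z_k}.$$
By the hypotheses, the first terms sum over $k<n$ to $(\Delta_a+o(1))\tau_n$. Thus $y_n(a)\to\infty$, and $p_n(a)\le y_n(*)/y_n(a)\to0$. It follows that $\sum_{k<n}\varrho_k=o(\tau_n)$, so $y_n(a)\sim\Delta_a\tau_n$.

Let $D=\prod_{a\ne*}\Delta_a$. Since $p_n(*)\to1$,
$$Z_n\sim\frac1{y_n(*)}=\prod_{a\ne*}y_n(a)\sim D\tau_n^{K-1}.$$
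Take $\lambda_n=D\tau_n^K$. The first claim follows from (5). Since $\tau_{n+1}/\tau_n\to1$,
$$\lambda_{n+1}-\lambda_n=(K+o(1))D\tau_n^{K-1}\frac{m_n}{Z_n}=(K+o(1))m_n.\qquad∎$$

**Lemma 3.** *The hypotheses of Lemma 2 hold if $m_n$ is bounded, $m_n\ge cg_n/2$, and $\sum_n|\eta_n-m_n|<\infty$.*

*Proof.* By (5), $|y_{n+1}(a)-y_n(a)|$ is within a factor $e^B$ of $|\eta_n|\,|d_n(a)-g_n|/Z_n$.

Eventually the increment of $\log y_n(*)$ equals $-\eta_np_n(*)g_n$, and the positive parts of these increments are summable. Hence $y_n(*)$ is bounded, and its own upward increments are summable. Being positive, it has finite total variation. This proves hypothesis 3.

Suppose $\tau_n$ were bounded. Then $\sum_n|\eta_n|/Z_n<\infty$, so every $y_n(a)$ is bounded. Then $Z_n$ is bounded, and $g_n$ is eventually bounded away from zero. This forces $\tau_n\to\infty$, a contradiction. Hypothesis 1 follows, and hypothesis 2 is then immediate. ∎

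**Lemma 4.** *Almost surely on the event $\liminf(g_n-\ell_n(s))>0$, the hypotheses of Lemma 2 hold with $m_n=c(g_n-\ell_n(s))^+$.*

*Proof.* Here $\tau_n=\Theta(\sum_{k<n}1/Z_k)$, which diverges by Lemma 1. Equation (6) and (M), with weights $1/Z_k$, give hypothesis 2.

For hypothesis 3, use the predictable weights $f_n=p_n(*)\sum_ap_n(a)\Delta_a$, and put $F_n=\sum_{k<n}f_k$. Eventually $d_n(*)=0$, and the other gaps converge to positive limits, so $p_n(*)g_n\sim f_n$. By (5), (6) and (M), for some $\sigma>0$,
$$-\log y_n(*)=O(1)+\sum_{k<n}f_k\big(m_k+w_k+o(1)\big)\ge\sigma F_n-O(1).$$
Thus $y_n(*)=O(e^{-\sigma F_n})$, and
$$g_n/Z_n=p_n(*)\,g_n\,y_n(*)=O(f_ne^{-\sigma F_n}).$$
Since $f_n$ is bounded, this is summable by comparison with $\int_0^\infty e^{-\sigma x}dx$. ∎

### A.4 Proofs for deterministic MDPs

**Proof of Theorem 2.** Here $L_t=0$, so $\xi_n\to0$.

*Step 1: the policy converges.* Let $u_n=1-p_n(*)$, and fix $0<\zeta<e^{-2B}/2$. For large $n$, the inequality $u_n\ge\zeta$ implies $\eta_n\ge cg_n/2$. If $u_n\geq\zeta$ held for all large $n$, Lemmas 2 and 3 with $m_n=\max\{\eta_n,cg_n/2\}$ would give $u_n\to0$. So $u_n<\zeta$ infinitely often.

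If $u_n<\zeta$, then $u_{n+1}\le e^{2B}\zeta$. If $\zeta\le u_n\le1/2$ and $n$ is large, then $\eta_n\ge0$ and
$$p_n(*)g_n\ge p_n(a)(g_n-d_n(a))\quad\text{for every }a.$$
The optimal logit then has the largest increment, so $u_{n+1}\le u_n$. Hence $\limsup u_n\le e^{2B}\zeta$. As $\zeta$ is arbitrary, $u_n\to0$.

Under either rule, the probability of the optimal action therefore tends to one. By (BC), $N_t(x,a^*(x))\sim N_t(x)$ at every state $x$.

*Step 2: the errors $\xi_n$ are summable.* Let $E_t=|Q_t-Q^*|$, and fix $\gamma'\in(\gamma,1)$. Write $(x,a,x')=(S_t,A_t,S_{t+1})$ and $k=N_t(x,a)$. Every earlier use of $(x,a)$ led to $x'$, so $N_t(x')\ge k-1$.

By Step 1 and $k\beta_k\to\infty$, there is a time $t_0$ from which all counts are positive, all greedy actions are optimal, and
$$\frac{\gamma}{N_t(x',a^*(x'))^2}\le\frac{\gamma'}{k^2},\qquad 1-(1-\gamma')\beta_{k+1}\le\frac{k^2}{(k+1)^2}.$$
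Choose $C$ such that $E_{t_0}\le C/N_{t_0}^2$ at all pairs. This bound persists by induction, because
$$\begin{aligned}
E_{t+1}(x,a)&\le(1-\beta_{k+1})E_t(x,a)+\beta_{k+1}\gamma E_t(x',a^*(x'))\\
&\le\big(1-(1-\gamma')\beta_{k+1}\big)\frac C{k^2}\le\frac C{(k+1)^2}.
\end{aligned}$$
The error $\xi$ of this transition satisfies
$$\gamma|\xi|\le E_{t+1}(x,a)+\gamma E_{t+1}(x',a^*(x'))\le2C/k^2.$$
Summing over pairs and over $k$ gives $\sum_n|\xi_n|<\infty$.

*Step 3: the rate.* Apply Lemmas 2 and 3 with $m_n=cg_n$. Then $g_n\sim(K-1)/\lambda_n$, so
$$\lambda_{n+1}^2-\lambda_n^2\to2cK(K-1)=4\alpha\gamma^2K(K-1).$$
Thus $\lambda_n\sim2\gamma\sqrt{\alpha K(K-1)n}$. Since $\pi_t(\cdot|s)=p_n$ with $n=N_t(s)+O(1)$, this proves (2). ∎

**Proof of Corollary 1.** In any deterministic MDP, (2) and (BC) give
$$N_T(s,a)\sim\frac{\sqrt{N_T(s)}}{\gamma\,\Delta(s,a)\sqrt{\alpha K(K-1)}}\qquad(a\ne a^*(s)).$$
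Therefore
$$\mathrm{Reg}_T\sim\frac1\gamma\sqrt{\frac{K-1}{\alpha K}}\sum_s\sqrt{N_T(s)}.\tag{7}$$
There are $O(\sqrt T)$ suboptimal actions. A run of optimal actions reaches the cycle within $|\mathcal S|$ steps and then visits its states in turn. So $N_T(s)\sim T/J$ on the cycle and $N_T(s)=O(\sqrt T)$ elsewhere. This gives the regret formula.

For the lower bound on $N_T(s)$, follow a path attaining $h(s)$. Along this path, an optimal action passes on a fraction $1-o(1)$ of a state's count. A suboptimal action passes on the order of its square root.

For the upper bound, we show by induction on $j$ that $h(s)\ge j$ implies $N_T(s)=O(T^{2^{-j}})$. The case $j=0$ is trivial. For $j\ge1$, all but $|\mathcal S|$ visits to $s$ occur within $|\mathcal S|$ steps of the most recent suboptimal action. That action was taken at a state with $h\ge j-1$. By the induction hypothesis and the first display, there are $O(T^{2^{-j}})$ such actions. ∎

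### A.5 Proofs for the three regimes

**Proof of Theorem 3.** For (a), Lemma 4 applies because $g_n\ge0>\ell$. Lemma 2 gives $g_n\to0$, hence $m_n\to c|\ell|$ and $\lambda_n\sim cK|\ell|n$.

For (c), make the substitutions
$$d_n\mapsto\max_ad_n(a)-d_n,\qquad g_n\mapsto\max_ad_n(a)-g_n,\qquad \eta_n\mapsto-\eta_n.$$
Recursion (4) is unchanged, and $a^-$ takes the role of $*$, with limiting gaps $\bar\Delta(s)-\Delta_a$. The proofs of Lemmas 2 and 4 now apply whenever $\liminf(\ell_n(s)-g_n)>0$ in the original variables, with $m_n=c(\ell_n(s)-g_n)^+$. This condition holds if $\ell>\bar\Delta(s)$. We obtain $p_n(a^-)\to1$ and $m_n\to c(\ell-\bar\Delta(s))$, which gives the stated rate.

For (b), suppose the entropy tends to zero. Probabilities change by bounded factors, so $p_n$ cannot jump between small neighborhoods of distinct point masses. It therefore converges to the point mass at some action $j$, and $g_n-\ell_n(s)\to\Delta_j-\ell\ne0$. If this limit is positive, Lemmas 2 and 4 force $j=*$, so $\ell<0$. If it is negative, their reversed forms force $j=a^-$, so $\ell>\bar\Delta(s)$. Both conclusions contradict the hypothesis. ∎

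**Proof of Proposition 1.** Our assumption on rewards gives
$$\mathbb E[L_t\mid\mathcal F_t,A_t,S_{t+1}]=V^*(S_{t+1})-\sum_zP(z|S_t,A_t)V^*(z).\tag{8}$$
Under $P^*$, an excursion from $s$ visits $x$ an expected $\mu(x)/\mu(s)$ times. Its last transition therefore starts at $x$ with probability $\mu(x)P^*(s|x)/\mu(s)$, and has expected luck $\ell^*(s)$. This proves the first claim.

For the second, let $W_t$ be the supremum, over all states and all times $t'\ge t$, of the behavior probability of a suboptimal action. The sequence $W_t$ is nonincreasing. Martingale convergence therefore gives $\limsup_t\mathbb E[W_t|\mathcal F_t]\le W_{t_0}$ for every $t_0$. On the stated event, it follows that $\mathbb E[W_t|\mathcal F_t]\to0$.

For each fixed $j$, the conditional probability that the $j$ actions starting at $T_{n-1}$ are all optimal thus tends to one. Under $P^*$, the probability of returning to $s$ within $j$ steps tends to one as $j\to\infty$. Since $L_t$ is bounded, $\ell_n(s)\to\ell^*(s)$. ∎

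**Proof of Proposition 2.** Write $\Delta=\bar\Delta(s)$, and let $d_n\to\Delta$ denote the estimated gap. Put $v_n=u_n(1-u_n)$ and $X_n=(1-u_n)/u_n$. For large $n$, (4) gives
$$\begin{aligned}
\log X_{n+1}-\log X_n&=2\eta_nd_nv_n,\\
X_{n+1}-X_n&=2\eta_nd_n(1-u_n)^2+O(v_n),\\
X_{n+1}^{-1}-X_n^{-1}&=-2\eta_nd_nu_n^2+O(u_nv_n).
\end{aligned}$$
When summing these identities, we may replace $\eta_kd_k$ by $c\Delta(\Delta u_k-\ell)$ at a cost of $o(n)$, by (6) and (M).

Let $\ell=0$. The first identity and Lemma 1 give $\sum_{k<n}u_kv_k=o(n)$. The third then gives
$$0\le X_n^{-1}=-2c\Delta^2\sum_{k<n}u_k^3+o(n).$$
Jensen's inequality yields (a).

For (b), add the last two identities and use
$$(\Delta u-\ell)(1-2u)=-\ell(1-u)-(\Delta-\ell)u+2\Delta u(1-u).$$
The result is
$$0\le X_n+X_n^{-1}\le-2c\Delta\min\{\ell,\Delta-\ell\}\,n+O\Big(\sum_{k<n}v_k\Big)+o(n),$$
which proves (b). ∎

### A.6 Proofs of linear regret

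**Proof of Theorem 4.**

*Step 1: every recurrent class contains a lucky state.* Let $\mu$ be the stationary law of the class. By (3),
$$\sum_z\mu(z)\ell^*(z)=0,\qquad \sum_z\mu(z)\ell^*(z)V^*(z)=\sum_x\mu(x)\operatorname{Var}_{P^*(\cdot|x)}(V^*)>0.$$
So $\ell^*$ has mean zero on the class and is not identically zero. It is therefore positive somewhere.

*Step 2: the odds of the best action.* At a fixed state, put $u_n=1-p_n(*)$ and $X_n=p_n(*)/u_n$. For $a\neq*$, let $\nu_n(a)=p_n(a)/u_n$, and define
$$\kappa_n=\sum_{a\ne*}\nu_n(a)\big(1+\nu_n(a)\big)\Delta_a.$$
This sequence is bounded above and bounded away from zero.

For large $n$, the logit increment in (4) is $\eta_nu_n\sum_{a\ne*}\nu_n(a)d_n(a)+O(u_n^2)$ at $*$. At $a\ne*$ it is $-\eta_nu_n\nu_n(a)d_n(a)+O(u_n^2)$. Hence $\kappa_{n+1}-\kappa_n=O(u_n)$, and
$$\frac{X_{n+1}}{X_n}=1+\eta_nu_n\sum_{a\ne*}\nu_n(a)\big(1+\nu_n(a)\big)d_n(a)+O(u_n^2).$$
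Using $X_nu_n=1-u_n$ and $\eta_n=-cL_{T_n-1}+O(u_n)+o(1)$, we obtain
$$X_{n+1}-X_n=-c\,\kappa_nL_{T_n-1}+O(u_n)+o(1).\tag{9}$$

*Step 3: small regret would make the odds negative.* Let $\kappa^z_t$ be the value of $\kappa$ computed from $\pi_t(\cdot|z)$. We consider the finitely many adapted weights $f_t=1$ and $f_t=\kappa_t^z$. All the uses of (M) below hold on one event of probability one.

Suppose $\mathrm{Reg}_T=o(T)$ along some sequence of times, and take all limits along it. The number of suboptimal actions is $o(T)$. By (M) and $u_n\le e^{2B}u_{n+1}$, we have $\sum_{n:T_n\le T}u_n=o(T)$ at every state. Thus each weight $f_t$ has total variation $o(T)$ on $[0,T]$.

Pass to a subsequence on which all the limits
$$\rho_f(x)=\lim\frac1T\sum_{t<T}f_t\mathbf 1\{S_t=x\}$$
exist. By (M) and the scarcity of suboptimal actions,
$$\frac1T\sum_{t<T}f_t\mathbf 1\{S_{t+1}=x'\}\to\sum_x\rho_f(x)P^*(x'|x).$$
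Shifting the index and using the variation bound shows that this limit also equals $\rho_f(x')$. So $\rho_f$ is invariant for $P^*$. It is therefore a nonnegative combination of the stationary laws of the recurrent classes.

Choose a class $\mathcal C$ with $\rho_1(\mathcal C)>0$, and let $\mu$ be its stationary law. Choose $z\in\mathcal C$ with $\ell^*(z)>0$, and take $f=\kappa^z$. Then $\rho_f(\mathcal C)>0$. By (M), (8) and (3),
$$\frac1T\sum_{t<T}f_tL_t\mathbf 1\{S_{t+1}=z\}\to\rho_f(\mathcal C)\,\mu(z)\,\ell^*(z)>0.$$
Now sum (9) over the arrivals at $z$ up to time $T$. The odds at $z$, divided by $T$, tend to a negative number. This is impossible. ∎

**Proof of Corollary 2.** The deterministic case follows from (7). Otherwise, choose $(x,a)$ such that $P(\cdot|x,a)$ is not a point mass. Let the deterministic policy $\varphi$ take $a$ at $x$. At every other state, let it take the first action of a shortest positive-probability path to $x$. Its only recurrent class contains $x$.

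Choose an injective $V:\mathcal S\to\mathbb R$, and set
$$r(s,b)=V(s)-\gamma\sum_zP(z|s,b)V(z)-\mathbf 1\{b\ne\varphi(s)\}.$$
Then $V^*=V$, and $\varphi$ is the unique optimal policy. Its unique optimality and the injectivity of $V^*$ persist under small changes of $r$. Theorem 4 applies to all these rewards. ∎

### A.7 Remaining proofs

**Proof of Proposition 3.** The modified update is (4) with $\eta_n=cg_n$. The proof of Theorem 1 used only that $\eta_n$ is bounded, so it still applies. Step 3 of the proof of Theorem 2 then gives (2). ∎

**Proof of Proposition 4.** A distribution with mass $u\to0$ outside its most likely action has entropy $u\log(1/u)+O(u)$. For the matching $\epsilon$-greedy distribution, that mass is $u'=\epsilon(K-1)/K$, which also tends to zero. Equality of the entropies gives $u'\log(1/u')\sim u\log(1/u)$. Taking logarithms gives $\log u'\sim\log u$, and therefore $u'\sim u$. ∎
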